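# Sharp Monte Carlo Rates for Kinetic Prediction under Abrupt Changes

Claude

*Autonomous unpublished manuscript*

***Abstract*—Kinetic prediction forecasts $T$ observations from $M$ unknown regimes by alternating exponential weighting, at learning rate $\eta$, with parameter resets at a rate of order $M/T$. Ding, Zhou, and Tarokh proposed two implementations with $N$ particles and left open how $N$ must grow. We first study the filter that resamples multinomially at every step and makes no moves. For independent data from a regular $n$-dimensional model and a tempered learning rate, its worst-case expected excess score per step has order $(1+N\eta)^{-2/(n+2)}$, up to the additive term guaranteed for the exact recursion. When that term vanishes, oracle prediction therefore holds if and only if $N\eta\to\infty$. For the untempered bootstrap filter with Gaussian data, about $(T/M)^{1+n/2}$ particles are necessary and sufficient, up to logarithmic factors, to retain the exact guarantee. We then study the implementation that rejuvenates particles using estimated normalizing constants, assuming bounded scores and a perfectly mixing move at every step. Over arbitrary data sequences, order $\eta^2T/M$ particles suffice in any dimension, and a two-point example shows that this order cannot be lowered in general.**

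***Index Terms*—Change points; Kinetic prediction; Particle filters; Regret; Sequential Monte Carlo; Wright–Fisher model.**

## I. Introduction

A forecasting rule for a changing environment is usually analyzed as though its integrals were known, and then run with a finite sample in their place. Consider independent observations $Y_t\sim\mathcal N(\theta_t^*,1)$ whose mean is constant on each of $M$ unknown segments of $\{1,\dots,T\}$. The kinetic predictor of Ding, Zhou, and Tarokh [1] maintains a distribution over the mean. It reweights this distribution by each new score, and then returns a fraction $\alpha\approx M/T$ of the mass to the prior. Its average score approaches that of an oracle who knows every $\theta_t^*$. With $N$ particles, however, only about $N$ fresh values are drawn during a whole segment, and resampling may discard a good one long before the data can distinguish it.

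The exact recursion is well understood. It is a continuous form of fixed share [2]–[4], and under the logarithmic score its cost per change is logarithmic, an order that cannot be avoided [5]. Much is also known about particle filters [6], including time-uniform error bounds [7], [8] and time-average consistency [9]. For a fixed, well-mixing model, the log-likelihood estimate has bias of order $T/N$ [10]. These results depend on stability properties of the model. Here the forgetting time $1/\alpha$ diverges with $T$, so they do not identify the required $N$.

Closer to our setting, [11] studies resampling when the observations are weakly informative. When the parameter can be integrated out, one can instead approximate the law of the last change point [12], [13]. Regret under approximate posteriors is studied in [14]. We are not aware of matching regret bounds for particles that carry the parameter itself.

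Two implementations are described in [1, Section IV-C], and the growth of $N$ needed to make their Monte Carlo errors negligible is left there for future work. We divide that problem into two questions.

(Q1) What is the predictive cost of using $N$ particles that are only weighted, resampled, and reset?

(Q2) If the particles are also moved toward a target built from estimated normalizing constants, when do the estimation errors accumulate?

A heuristic suggests the answer to (Q1). The particles form a Wright–Fisher population with Kingman's house-of-cards mutation [15]. A fresh particle has excess risk below $u$ with probability about $u^{n/2}$. Against a population of comparable risk, its selective advantage is about $\eta u$, which by Haldane's rule [16] is also its chance of surviving. A segment supplies $N$ attempts, so the attainable risk should solve
$$N\cdot u^{n/2}\cdot\eta u=1 .$$
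This reasoning is classical when mutants arrive one at a time [17]. Our proofs make no such assumption. They cover all values of $N\alpha$, with random fitness and a continuum of competing types. They use Kimura's fixation function [18] and a potential built from the harmonic mean of the particles' risks.

**Contributions and outline:** Section II sets up the problem. Section III gives a sufficient particle number for general model classes and dependent data. Section IV answers (Q1) for regular parametric models with tempered weights. It also gives a lower bound, and the critical particle number up to a logarithm, for the Gaussian bootstrap filter. Section V answers (Q2) for bounded scores and perfectly mixing moves at every step. All bounds are finite-sample bounds in expectation.

## II. Background and Problem Setup

### A. Notation

The parameter space $\Theta$ carries a prior $\nu$, and $s(\theta,y)$ is a score, smaller being better. We write $\mu(\phi)=\int\phi\,d\mu$. For $\phi\ge0$, the probability measure proportional to $\phi\,d\mu$ is $\mu^\phi$, and $\mu^A$ is $\mu$ conditioned on $A$.

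Throughout, $0<\eta\le1$, $0<\alpha\le1/2$, and $L=T/M$. Positive constants $c,C$ may change between lines and may depend on the model, but never on $T,M,N,\eta,\alpha$. The data do not react to the internal randomness of the algorithm, and $\mathbb E\sup_\theta|s(\theta,Y_t)|<\infty$.

### B. Background

Exact kinetic prediction starts from $p_1=\nu$ and sets
$$\tilde p_t(d\theta)\propto e^{-\eta s(\theta,Y_t)}p_t(d\theta),\qquad p_{t+1}=(1-\alpha)\tilde p_t+\alpha\nu .$$
For any partition of $\{1,\dots,T\}$ into intervals $I_1,\dots,I_M$, the standard fixed-share argument [2], [3] bounds $-\eta^{-1}\sum_t\log p_t(e^{-\eta s(\cdot,Y_t)})$ by
$$\mathcal B=\frac1\eta\Big[-\sum_{j=1}^M\log\nu\Big(e^{-\eta\sum_{t\in I_j}s(\cdot,Y_t)}\Big)+M\log\frac1\alpha+T\log\frac1{1-\alpha}\Big].\tag{1}$$
We often impose
$$2\le M\le T/4,\qquad M/(2T)\le\alpha\le M/T,\tag{2}$$
which includes the choice $\alpha=(M-1)/(T-1)$ of [1].

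### C. Scoring rules and oracle performance

Let $\pi_t$ be the empirical law of the particles before $Y_t$ is seen. Its *average score* and *mixture score* are
$$\bar s_t=\pi_t\big(s(\cdot,Y_t)\big),\qquad \hat s_t=-\eta^{-1}\log\pi_t\big(e^{-\eta s(\cdot,Y_t)}\big)\le\bar s_t .$$
The first is the criterion of [1, Theorem 3], and is the expected score of a randomly chosen particle. For the logarithmic score with $\eta=1$, the second is the score of the predictive density.

In the parametric setting, $\Theta\subset\mathbb R^n$ is a cube and $\nu$ is uniform. The observations $Y_t\sim g_{\theta_t^*}$ are independent. For a true parameter $\theta^*$, put
$$\Delta(\theta)=\mathbb E_{\theta^*}\{s(\theta,Y)-s(\theta^*,Y)\}.$$
The following assumptions concern constants $a\ge1$ and $\eta_0\in(0,1]$, and all $\theta,\theta',\theta^*\in\Theta$.

**Assumption 1.** $a^{-1}|\theta-\theta^*|^2\le\Delta(\theta)\le a|\theta-\theta^*|^2$.

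**Assumption 2.** *For $\eta\le\eta_0$,*
$$\mathbb E_{\theta^*}e^{-\eta\{s(\theta,Y)-s(\theta',Y)\}}\le1-\eta\Delta(\theta)/a+a\eta\Delta(\theta').$$

Assumption 2 is a strict, two-point relative of the central condition [19]. For small $\eta_0$, it follows from Assumption 1 and the tail-exponential Lipschitz condition of [1], after enlarging $a$. Indeed, $e^{-x}\le1-x+x^2e^{|x|}$ bounds the left side by $1-\eta\{\Delta(\theta)-\Delta(\theta')\}+C\eta^2|\theta-\theta'|^2$.

**Example 1** (Gaussian means). Let $g_\theta=\mathcal N(\theta,I_n)$, with the logarithmic score. Then $\Delta(\theta)=|\theta-\theta^*|^2/2$, and the expectation in Assumption 2 equals
$$\exp\big[-\eta\{\Delta(\theta)-\Delta(\theta')\}+\eta^2|\theta-\theta'|^2/2\big].\tag{3}$$
For any $\delta>0$ we have $|\theta-\theta'|^2/2\le(1+\delta)\Delta(\theta)+(1+1/\delta)\Delta(\theta')$. Both assumptions therefore hold for every fixed $\eta_0<1$.

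The worst-case regret against the oracle is
$$R_T=\sup\ \mathbb E\sum_{t=1}^T\{\bar s_t-s(\theta_t^*,Y_t)\},$$
where the supremum is over deterministic sequences $\theta^*_t$ with at most $M$ constant segments. We define $\hat R_T$ in the same way, using $\hat s_t$.

For the exact recursion, restrict $\nu$ in (1) to balls of radius $L^{-1/2}$. Under (2) and Assumption 1, this bounds the mixture regret by
$$C\eta^{-1}M\log L.\tag{4}$$
Under Assumption 2, the same bound holds for the average score, by (A.2) below. We use (4) as the benchmark for a negligible Monte Carlo error.

## III. Prediction Without Rejuvenation: General Solution

### A. Algorithmic description

The first implementation in [1] is the following filter.

**Algorithm 1** (Weight, resample, reset). Draw $N$ independent particles from $\nu$. For $t=1,\dots,T$:

1. Predict with their empirical law $\pi_t$, and observe $Y_t$.
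2. Form $\tilde\pi_t(d\theta)\propto e^{-\eta s(\theta,Y_t)}\pi_t(d\theta)$.
3. Generate $N$ new particles independently. With probability $1-\alpha$, a new particle is a *copy* of an old one selected according to $\tilde\pi_t$. Otherwise it is *fresh*, and is drawn from $\nu$.

With $\eta=1$ and the logarithmic score, this is the bootstrap filter [6] for a parameter that is redrawn at rate $\alpha$.

### B. Theoretical analysis

Write $\ell_t(\theta)=\mathbb E\{s(\theta,Y_t)\mid Y_1,\dots,Y_{t-1}\}$. The data may be dependent or deterministic.

**Theorem 1** (Finite prediction bound). *Suppose that $|\ell_t(\theta)-\ell_t(\theta')|\le b$ for all $t,\theta,\theta'$. Let the intervals $I_1,\dots,I_M$ partition $\{1,\dots,T\}$, and let $A_j\subseteq\Theta$ satisfy $N\alpha\nu(A_j)\ge e^{\eta b}$. Then Algorithm 1 satisfies*
$$\mathbb E\sum_{t=1}^T\hat s_t\le\sum_{j}\sum_{t\in I_j}\mathbb E\sup_{A_j}\ell_t+\frac1\eta\Big[\sum_j\log\Big(1+\frac{e^{\eta b}}{\alpha\nu(A_j)}\Big)+T\log\frac1{1-\alpha}\Big].$$

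*Proof:* See the Appendix.

**Remark 1.** The bound has no term of order $T/N$. A constant number of fresh particles per step in $A_j$ offsets the resampling noise over any horizon. No metric or parametric structure is needed.

## IV. Prediction Without Rejuvenation: Parametric Solution

### A. The sharp rate

Theorem 1 is silent when fresh particles are scarce. Our main result covers every $N$.

**Theorem 2** (Monte Carlo rate). *Suppose that Assumptions 1 and 2 and condition (2) hold. For every $\eta\le\eta_0$ and $N\ge1$, Algorithm 1 satisfies*
$$c\,T(1+N\eta)^{-\frac2{n+2}}\le R_T\le C\Big\{T(1+N\eta)^{-\frac2{n+2}}+\frac{M\log L}{\eta}\Big\}.$$

*Proof:* See the Appendix.

Comparing the two sides gives the following.

**Corollary 1** (Required number of particles). *In the setting of Theorem 2, let $T\to\infty$ with $\eta L/\log L\to\infty$.*

*(i) $R_T/T\to0$ if and only if $N\eta\to\infty$.*

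*(ii) $R_T=O(\eta^{-1}M\log L)$ if and only if, for some $c>0$ and all large $T$,*
$$N\ge\frac c\eta\Big(\frac{\eta L}{\log L}\Big)^{1+n/2}.$$

**Remark 2.** The tuning in [1, Corollary 1] has $M=O(T^\gamma)$ and allows $\eta\asymp T^{-\beta}$ with $0<\beta<(1-\gamma)/2$. For this tuning, oracle prediction holds exactly when $N/T^\beta\to\infty$. With a fixed $\eta\le\eta_0$, any $N\to\infty$ suffices, however rare the changes are.

**Remark 3.** Taking $\nu$ in (1) to be uniform on a regular grid of $N$ points gives an approximation error $O(N^{-2/n})$ per step. Relative to this, Algorithm 1 behaves as though the model had two extra dimensions.

### B. The bootstrap filter

Assumption 2 fails for the logarithmic score at $\eta=1$. Moreover, a mixture can predict well even when each of its components predicts badly. The next result shows that the Monte Carlo cost persists.

**Theorem 3** (Untempered weights). *Consider Example 1 with $\eta=1$, under (2).*

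*(i) For every $N$, $\hat R_T\ge cTN^{-2/(n+2)}-CM$.*

*(ii) If $N\ge CL^{1+n/2}(\log L)^{-n/2}$, then $\hat R_T\le CM\log L$. If $N\ge CL^{1+n/2}$, then $\hat R_T\le M\{(1+n/2)\log L+C\}$.*

*(iii) If $\alpha$ is replaced by $\max\{M/T,N^{-2/(n+2)}/2\}$, then $\hat R_T\le C\{TN^{-2/(n+2)}+M\log L\}$ for every $N$.*

*Proof:* See the Appendix.

**Remark 4.** By (i), attaining (4) requires $N\ge c(L/\log L)^{1+n/2}$. Thus (ii) is sharp within a factor $\log L$.

The quantity $\exp(-\sum_t\hat s_t)$ is the usual particle estimate of the likelihood. For the data constructed in (i), the downward bias of its logarithm is at least $cTN^{-2/(n+2)}-CM\log L$. Hence no bound of order $T/N$ holds uniformly in $\alpha$.

## V. Prediction with Rejuvenation

### A. Algorithmic description

The second implementation in [1] adds a Markov move after resampling, following [20], [21]. The target of this move contains all past normalizing constants, which are replaced by particle estimates. To isolate the effect of this replacement, we resample and move at every step, and assume that each move returns an independent draw from its target. Dividing the target by the running estimate of its mass gives the following recursion.

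**Algorithm 2** (Rejuvenation with estimated normalizers). Set $Q_0=\nu$ and write $Z_t=Q_t(\Theta)$. For $t=1,\dots,T$:

1. Draw $N$ independent particles from $(1-\alpha)Q_{t-1}/Z_{t-1}+\alpha\nu$, and predict with their empirical law $\pi_t$.
2. Observe $y_t$ and compute $U_t=\pi_t(e^{-\eta s(\cdot,y_t)})$.
3. Set $Q_t(d\theta)=U_t^{-1}e^{-\eta s(\theta,y_t)}\{(1-\alpha)Q_{t-1}+\alpha\nu\}(d\theta)$.

Exact integration would keep $Z_t=1$. When $Z_t$ is large, the effective reset rate of the target is only about $\alpha/Z_t$.

### B. Theoretical analysis

**Theorem 4** (Threshold for error propagation).

*(i) Suppose that $|s(\theta,y)-s(\theta',y)|\le1$ and $N\ge12\eta^2/\alpha$. For every $\Theta$, $\nu$, data sequence, and partition into $M$ intervals, Algorithm 2 satisfies*
$$\mathbb E\sum_t\hat s_t\le\mathcal B+3M/\eta .$$

*(ii) Let $\Theta=\{0,1\}$, let $\nu$ be uniform, and let $s(\theta,y)=\mathbf 1\{\theta\ne y\}$. There are absolute constants $c_*,c,C>0$ with the following property. If (2) holds, $M\ge3$, $\eta L\ge C$, and $N\le c_*\eta^2/\alpha$, then some binary data sequence and some sequence $\theta_t$ with at most $M$ segments satisfy*
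$$\mathbb E\sum_t\{\hat s_t-s(\theta_t,y_t)\}\ge c\min\{T,\ \eta MT/N\}.$$

*Proof:* See the Appendix.

**Remark 5.** In the two-point example, the regret is $O(\eta^{-1}M\log L)$ above the threshold and at least $c\min\{T,M^2/\eta\}$ below it. For $\eta=1$ and $M\asymp\sqrt T$, a constant factor in $N$ separates regret $O(\sqrt T\log T)$ from linear regret.

**Remark 6** (A correction). Replace $U_t$ in Step 3 by $(1+2\eta^2/N)U_t$. The proof of (i) then gives its bound for every $N\ge1$, with the additional term $2\eta T/N$.

## VI. Conclusion

For regular models and tempered weights, the filter without moves has Monte Carlo cost of order $(1+N\eta)^{-2/(n+2)}$ per step. This determines both when it reaches the oracle and when it retains the exact guarantee. Perfect rejuvenation removes the dimension from the particle requirement, but its estimated normalizers create a threshold of their own.

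Several cases are not settled here. At $\eta=1$, our upper bound for small $N$ uses an increased reset rate. The lower bound of Theorem 2 concerns the average score, and not the score of the particle mean. We have not treated other resampling schemes, adaptive resampling times, or imperfectly mixing moves.

## Appendix: Technical Proofs

For Algorithm 1, $\mathbb E_t$ conditions on $Y_1,\dots,Y_{t-1}$ and on the particle history through time $t$. We write $f_\mu=\mu(e^{-\eta s(\cdot,Y_t)})$, so that
$$\tilde\pi_t(\phi)=\pi_t(\phi)\,f_{\pi_t^\phi}/f_{\pi_t}.$$

### Proofs for Section III

The first lemma extends a familiar negative-moment bound for the binomial law [22].

**Lemma 1.** *If $X$ is a sum of independent variables with values in $[0,r]$, then $\mathbb E\log(X+r)\ge\log\mathbb EX$.*

*Proof:* Put $v=(1-e^{-rz})/r$. Since $e^{-zx}\le1-vx$ on $[0,r]$, we have $\mathbb Ee^{-zX}\le e^{-v\mathbb EX}$. Therefore
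$$\mathbb E\frac1{X+r}=\int_0^\infty e^{-rz}\,\mathbb Ee^{-zX}dz\le\int_0^{1/r}e^{-v\mathbb EX}dv\le\frac1{\mathbb EX}.$$
Now apply Jensen's inequality. ∎

**Proof of Theorem 1.** Fix $j$ and set
$$A=A_j,\qquad X_t=N\pi_t(A),\qquad m=N\alpha\nu(A),\qquad k=me^{-\eta b}\ge1 .$$
Let $r_t=f_{\pi_t^A}/f_{\pi_t}$, with $r_t=1$ if $X_t=0$. Given the history and $Y_t$, the count $X_{t+1}$ is binomial with mean $(1-\alpha)X_tr_t+m$. Put $\lambda=X_t/(X_t+k)$. Lemma 1 and concavity give
$$\begin{aligned}\mathbb E_t\log\frac{X_{t+1}+k}{X_t+k}&\ge\log(1-\alpha)+\mathbb E_t\log\{\lambda r_t+(1-\lambda)e^{\eta b}\}\\&\ge\log(1-\alpha)+\lambda\,\mathbb E_t\log r_t+(1-\lambda)\eta b .\end{aligned}$$

Let $\delta_t=\mathbb E_t\hat s_t-\sup_A\ell_t$. Jensen's inequality gives $\delta_t\le b$, and also $\mathbb E_t\log r_t\ge\eta\delta_t$ when $X_t>0$. The last display is therefore at least $\log(1-\alpha)+\eta\delta_t$. Sum over $t\in I_j$, using $0\le X_t\le N$, and then sum over $j$. ∎

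### Proofs for Section IV

We work within one segment unless stated otherwise, and put $S_t=\pi_t(\Delta)$. Let $b$ be a uniform upper bound on $\Delta$, and let $C_0=1+ab$. Assumption 1 gives $\nu(\Delta\le v)\asymp v^{n/2}$ for $v\le1$.

Since $1/f_{\mu'}\le\mu'(e^{\eta s})$, Assumption 2 yields
$$\mathbb E_t\frac{f_\mu}{f_{\mu'}}\le1-\frac\eta a\mu(\Delta)+a\eta\mu'(\Delta)\le C_0\tag{A.1}$$
for any probability measures $\mu,\mu'$ determined by the history. Taking $\mu'$ to be the point mass at $\theta^*$ gives
$$\mathbb E_t\{\hat s_t-s(\theta^*,Y_t)\}\ge S_t/a.\tag{A.2}$$

A *class* is a set of particles evolving so that a copy belongs to it exactly when its parent did. Fresh particles may be assigned to a class according to their location. For disjoint classes $A$ and $B$, let
$$p_t=\frac{|B_t|}{|A_t|+|B_t|},$$
with $0/0=0$. Let $p^\circ_{t+1}$ be the same ratio at time $t+1$, counting copies only. Put $\varrho=f_{\pi_t^B}/f_{\pi_t^A}$, with $\varrho=1$ if either class is empty.

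For $0<\kappa\le1/12$, define Kimura's function
$$h_\kappa(p)=\frac{1-e^{-12N\kappa p}}{1-e^{-12N\kappa}}.$$
It is increasing and $(1+12N\kappa)$-Lipschitz, and $h_\kappa(p)\ge p$ on $[0,1]$.

**Lemma 2.**

*(i) $\mathbb E_tp_{t+1}^\circ\le p_t+p_t(1-p_t)(\mathbb E_t\varrho-1)$.*

*(ii) If $\mathbb E_t\varrho\le1+\kappa$, then $\mathbb E_th_\kappa(p^\circ_{t+1})\le h_\kappa(p_t)$.*

*(iii) If (A.1) holds and fresh particles join $B$ only from a set $\Theta_B$, then $\mathbb E_t(p_{t+1}-p^\circ_{t+1})_+\le2C_0\alpha\nu(\Theta_B)/\pi_t(A)$.*

*Proof:* Write $p=p_t$. Condition on $Y_t$ and on the number $k$ of copies in $A\cup B$. If $k=0$, then $p^\circ_{t+1}=0$. Otherwise $p^\circ_{t+1}$ is an average of $k$ independent Bernoulli variables with mean
$$\tilde p=\frac{p\varrho}{1-p+p\varrho}\le p+p(1-p)(\varrho-1).$$
The inequality is the tangent bound at $\varrho=1$ for a concave function. This proves (i).

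For (ii), put $x=12\kappa\le1$ and $\psi(p)=\log(1-p+pe^{-x})$. An average of $k\le N$ i.i.d. variables dominates an average of $N$ in convex order. Since $e^{N\psi}$ is convex,
$$\mathbb E_te^{-Nxp^\circ_{t+1}}\ge\mathbb E_te^{N\psi(\tilde p)}\ge e^{N\psi(\mathbb E_t\tilde p)}.$$
The second derivative of $\psi(p)$ in $x$ is at least $p(1-p)/e$ on $[0,1]$. Hence $\psi(p)\ge-xp+x^2p(1-p)/(2e)$. Also $-2x\le\psi'(p)\le0$. It follows that
$$\psi(\mathbb E_t\tilde p)\ge-xp+xp(1-p)\{x/(2e)-2\kappa\}\ge-xp,$$
which proves (ii).

For (iii), $p_{t+1}-p^\circ_{t+1}$ is at most the fraction of $A_{t+1}\cup B_{t+1}$ formed by fresh members of $B$. Given $Y_t$, this fraction has mean at most $\alpha\nu(\Theta_B)/\{(1-\alpha)\tilde\pi_t(A)\}$. By (A.1), $\mathbb E_t\{1/\tilde\pi_t(A)\}\le C_0/\pi_t(A)$. ∎

In the next two lemmas, Assumptions 1 and 2 hold, and
$$u=(N\eta)^{-2/(n+2)}\le u_0,\qquad\alpha\le c_1\eta u,\tag{A.3}$$
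where $u_0$ and $c_1$ are sufficiently small constants. Call the population *settled* if $\pi_t(\Delta>u)\le1/8$.

**Lemma 3** (Cost of settling). *From any population, the expected sum of $S_t$ before the first settled time is at most $C\{u/\alpha+\eta^{-1}\log(1/\alpha)\}$.*

*Proof:* Let $K=32a(6C_0+1)+b+1$, and define
$$G=\Big\{\Delta\le\frac u{32a^2}\Big\},\qquad w=\frac K{N\eta(\Delta+u)},\qquad m=N\alpha\nu(G)\asymp\frac\alpha{\eta u}.$$
For small $u_0$ and $c_1$ we have $w\le Ku^{n/2}\le1$, $\alpha N\nu(w)\le1$, and $m\le1$. Put
$$X=N\pi_t(G),\qquad W=N\pi_t(w),\qquad\Omega_t=X+W,\qquad q_t=X/\Omega_t .$$
Then $1\le W\le K/(\eta u)$.

Suppose that the population is not settled. Then $S_t\ge u/8$ and
$$\eta\,\pi_t^w(\Delta)=\frac KW\,\pi_t\Big(\frac\Delta{\Delta+u}\Big)\in\Big[\frac K{16W},\frac KW\Big].\tag{A.4}$$

*Drift of $q_t$.* Set $x=(1-\alpha)N\tilde\pi_t(G)$ and $y=(1-\alpha)N\tilde\pi_t(w)$. Given $Y_t$ and that a specified new particle lies in $G$, the mean of $\Omega_{t+1}$ is at most $x+m+y+3$. Summing over the particles and using Jensen's inequality twice, we obtain
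$$\mathbb E_tq_{t+1}\ge\mathbb E_t\frac{x+m}{x+m+y+3}\ge\Big(1+\mathbb E_t\frac{y+3}{x+m}\Big)^{-1}.\tag{A.5}$$

If $X\ge1$, then (A.1), (A.4), and $\eta u\le K/W$ give $\mathbb E_t(f_{\pi_t^w}/f_{\pi_t^G})\le1-K/(32aW)$. Consequently
$$\mathbb E_t\frac{y+3}x\le\frac{W-K/(32a)+6C_0}X\le\frac{W-1}X .$$
In all cases, $\mathbb E_t(y+3)\le(C_0+3)W$.

Put $m'=m/(C_0+3)$ and $\lambda=X/(X+m')$. By Cauchy–Schwarz,
$$\frac1{x+m}\le\frac{\lambda^2}x+\frac{(1-\lambda)^2}m,$$
where the first term is omitted if $X=0$. Thus
$$\mathbb E_t\frac{y+3}{x+m}\le\frac{\lambda(W-1)+(1-\lambda)W}{X+m'}=\frac{W-\lambda}{X+m'}.$$
Since $X$ is an integer and $m'\le1/4$, we have $\lambda X\ge m'X$. Substitution in (A.5) gives
$$\mathbb E_tq_{t+1}-q_t\ge\frac{m'W+\lambda X}{\Omega_t(\Omega_t+m'-\lambda)}\ge\frac{m'}{2\Omega_t}.\tag{A.6}$$

*Drift of $\log(\Omega_t+2)$.* Let $\omega=\mathbf 1_G+w\le2$. By (A.4), $\eta\pi_t^\omega(\Delta)\le\eta u/(32a^2)+K/\Omega_t$. Lemma 1 and (A.1) give
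$$\begin{aligned}\mathbb E_t\log\frac{\Omega_{t+1}+2}{\Omega_t+2}&\ge\mathbb E_t\log\frac{f_{\pi_t^\omega}}{f_{\pi_t}}-2\alpha-\frac2{\Omega_t}\\&\ge\frac{\eta S_t}a-\frac{\eta u}{32a}-2\alpha-\frac{aK+2}{\Omega_t}\\&\ge\frac{\eta S_t}{2a}-\frac{aK+2}{\Omega_t},\end{aligned}$$
provided that $c_1\le1/(64a)$.

Together with (A.6), this shows that
$$\Phi_t=\log(\Omega_t+2)+2(aK+2)\,q_t/m'$$
has drift at least $\eta S_t/(2a)$ until the population settles. Moreover, $0\le\Phi_t\le\log(2N+2)+C\eta u/\alpha$, and (A.3) implies $N\le\alpha^{-(1+n/2)}$. Optional stopping and monotone convergence finish the proof. ∎

**Lemma 4** (Holding phase). *There is an integer $H\asymp1/\alpha$ with the following property. From any settled population, there is a phase of between $1$ and $H$ steps, ending at a stopping time, which lasts $H$ steps with probability at least $1/2$. The expected sum of $S_t$ over the phase is at most $C(u/\alpha+1/\eta)$.*

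*Proof:* Let $\Gamma=2a^2$. Let $A_0$ and $A$ be the classes of all particles with $\Delta\le u$ and $\Delta\le\Gamma u$, respectively. Divide the particles outside $A$ into three classes:

- $B_1$ consists of those present at the start of the phase, and their descendants.
- $B_2$ consists of later fresh particles with $\Delta\le\Gamma^2u$, and their descendants.
- $B_3$ consists of later fresh particles with $\Delta>\Gamma^2u$, and their descendants.

Let $p^{(1)},p^{(2)},p^{(3)}$ be the ratios of Lemma 2 for the pairs $(A_0,B_1)$, $(A,B_2)$, $(A,B_3)$. Put $\kappa=a\Gamma\eta u$, which is at most $1/12$ for small $u_0$, and define
$$V_t=p_t^{(1)}+h_\kappa(p_t^{(2)})+p_t^{(3)}.$$
Initially $V\le1/8$. While $V_t\le1/2$, we have $\pi_t(A)\ge1/2$.

For $i=1,3$ and $B_i$ nonempty, (A.1) gives $\mathbb E_t\varrho\le1-\eta\pi_t^{B_i}(\Delta)/(2a)$. By Lemma 2(i), copying therefore decreases $p^{(i)}$ in expectation by at least $\eta\pi_t(\Delta\mathbf 1_{B_i})/(4a)$. For $i=2$ we have $\mathbb E_t\varrho\le1+\kappa$, so Lemma 2(ii) applies.

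By Lemma 2(iii), fresh particles increase $V$ in expectation by at most
$$C\alpha+C\alpha(1+N\eta u)u^{n/2}\le C_1\alpha .$$
Hence, while $V_t\le1/2$,
$$\mathbb E_tV_{t+1}\le V_t+C_1\alpha-\frac\eta{4a}(S_t-\Gamma^2u)_+ .$$

Take $H=\lfloor1/(8C_1\alpha)\rfloor$, which is positive for small $u_0$. Stop after $H$ steps or when $V_t>1/2$, whichever comes first. The stopped value of $V$ has mean at most $1/4$, so stopping early has probability at most $1/2$. Summing the drift inequality bounds the expected sum of $S_t$ by $\Gamma^2uH+a/\eta$. ∎

**Proof of the upper bound in Theorem 2.** Put $u=(N\eta)^{-2/(n+2)}$. If $u>u_0$, the claim follows from $S_t\le b$.

Suppose next that $\alpha>c_1\eta u$. Let $v=C_2\alpha/\eta$, with $C_2$ a large constant. If $v>1$, the claim is again immediate. Otherwise,
$$N\alpha\nu(\Delta\le v)\ge cC_2^{n/2}c_1^{1+n/2}\ge e^b .$$
Apply Theorem 1 with the sets $\{\Delta\le v\}$, and then (A.2). This gives $R_T\le C\eta^{-1}M\log L$.

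It remains to treat (A.3). Within a segment $I$, alternate the phases of Lemmas 3 and 4, extending the segment artificially to complete the last cycle. Given its past, each cycle has expected cost at most $C\{u/\alpha+\eta^{-1}\log(1/\alpha)\}$, and lasts at least $H$ steps with probability at least $1/2$.

At most $|I|/H+1$ such long cycles can start in $I$. The expected number of cycles starting in $I$ is therefore at most $2(|I|/H+1)$. Summing over the segments gives
$$R_T\le C(\alpha T+M)\{u/\alpha+\eta^{-1}\log(1/\alpha)\},$$
and (2) completes the proof. ∎

The lower bounds use only Assumption 1 and
$$\mathbb E_t(f_\mu/f_{\mu'})\le1+C\eta\{\mu(\Delta)+\mu'(\Delta)\}.\tag{A.7}$$
This follows from (A.1). By (3), it also holds in Example 1 at $\eta=1$. Put $\rho_t=\pi_t(|\theta-\theta_t^*|)$, and fix $d_0>0$ such that every ball of radius $2d_0$ has $\nu$-mass at most $1/2$.

**Lemma 5** (A change that is learned slowly). *Fix $K>0$, and let $\varepsilon^{n+2}=c_2/(1+N\eta)$, where $c_2>0$ is sufficiently small in terms of $K$ and the model. Suppose that the true parameters before time $\tau$ have been fixed and that, for some $\theta^\circ$,*
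$$\mathbb P\{\pi_\tau(|\theta-\theta^\circ|>d_0)>K\varepsilon^2\}\le1/4.\tag{A.8}$$
*Let $I$ be an interval starting at $\tau$, with $\alpha|I|\le1$. Then some $\theta^*$, used throughout $I$, gives $\sum_{t\in I}\mathbb E\rho_t^2\ge|I|\varepsilon^2/4$.*

*Proof:* Let $G$ be the ball of radius $\varepsilon$ about $\theta^*$. Cohort $\tau$ consists of the particles in $G$ at time $\tau$. For $r>\tau$, cohort $r$ consists of the fresh particles in $G$ at time $r$. Every particle in $G$ during $I$ belongs to, or descends from, one cohort. Let $x_r$ be the initial size of cohort $r$.

Take this cohort as the class $B$. Take as $A$ the other particles at time $r$ within distance $2\rho_r$ of $\theta^*$, and admit no later fresh particles to either class. By Markov's inequality, $|A_r|+|B_r|\ge N/2$. By (A.7), at all later times in $I$,
$$\mathbb E_t\varrho\le1+\kappa,\qquad\kappa=C\eta(\varepsilon^2+\rho_r^2).$$
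If $\kappa\le1/12$, Lemma 2(ii) gives
$$\mathbb E_r\pi_t(B)\le h_\kappa(p_r)\le2(1+12N\kappa)x_r/N\qquad(t\ge r).$$
If $\kappa>1/12$, the last expression exceeds one whenever $x_r\ge1$, so it remains a bound.

For $r>\tau$, the event that a given particle is fresh and in $G$ is independent of all other particles. Hence $\mathbb Ex_r=N\alpha\nu(G)$ and
$$\mathbb E(x_r\rho_r^2)\le2N\alpha\nu(G)(\mathbb E\rho_r^2+\varepsilon^2).$$
Summing over cohorts gives, for $t\in I$,
$$\mathbb E\pi_t(G)\le\mathbb E\min\{1,C(1+N\eta)\pi_\tau(G)\}+C\alpha\varepsilon^n\sum_{r\in I}\{1+N\eta(\varepsilon^2+\mathbb E\rho_r^2)\}.\tag{A.9}$$

The law of $\pi_\tau$ does not depend on $\theta^*$. Average over $\theta^*$ uniformly outside the ball of radius $2d_0$ about $\theta^\circ$. For $\varepsilon\le d_0$, the average of $\pi_\tau(G)$ is at most $C\varepsilon^n\pi_\tau(|\theta-\theta^\circ|>d_0)$. By (A.8), some $\theta^*$ therefore makes the first term of (A.9) at most $1/4+CKc_2$.

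Suppose that the conclusion fails for this $\theta^*$. The second term of (A.9) is then at most $C(\varepsilon^n+c_2)$. For small $c_2$, it follows that $\mathbb E\pi_t(G)\le1/2$, and hence $\mathbb E\rho_t^2\ge\varepsilon^2/4$, for every $t\in I$. This is a contradiction. ∎

**Proof of the lower bound in Theorem 2.** Use Lemma 5 with $K=4a/d_0^2$. We construct the true sequence on $M-1$ successive blocks of length $\lfloor L\rfloor$, with at most one change per block.

Let $\theta^\circ$ be the current parameter at the start of a block. If retaining it gives $\mathbb ES_t>\varepsilon^2$ throughout the first half of the block, retain it. Otherwise choose $\tau$ in the first half with $\mathbb ES_\tau\le\varepsilon^2$. Markov's inequality gives (A.8), and we use the parameter from Lemma 5 for the rest of the block.

Since $\rho_t^2\le aS_t$, each block contributes at least $cL\varepsilon^2$. All remaining times contribute nonnegatively. Thus $R_T\ge cT\varepsilon^2$. ∎

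**Proof of Theorem 3.** (i) Write $g_\mu=\int g_\theta\,d\mu$ and $D_t=\mathrm{KL}(g_{\theta^*}\|g_{\pi_t})$. The latter is the conditional expected regret at time $t$.

Fix $k>0$, a coordinate $i$, a sign, and a set $B\subseteq\{\pm(\theta_i-\theta_i^*)>0\}$. Put
$$\lambda_t=\frac{\pi_t(B)}{k+\pi_t(B)},\qquad g_t'=(1-\lambda_t)g_{\pi_t}+\lambda_tg_{\pi_t^B}.$$
Terms with $\lambda_t=0$ are read as zero. Since $\{k+\tilde\pi_t(B)\}/\{k+\pi_t(B)\}=g'_t(Y_t)/g_{\pi_t}(Y_t)$, Jensen's inequality gives
$$\mathbb E_t\log\frac{k+\pi_{t+1}(B)}{k+\pi_t(B)}\le D_t-\mathrm{KL}(g_{\theta^*}\|g_t')+\frac\alpha k .$$

The event $\{\pm(Y_i-\theta_i^*)>0\}$ has probability $1/2$ under $g_{\theta^*}$. Since $\Theta$ is bounded, its probability under $g_{\pi_t^B}$ is at least $1/2+c\,\pi_t^B(|\theta_i-\theta_i^*|)$. Pinsker's inequality, applied to $g_t'$ and $g_{\pi_t}$, yields
$$\lambda_t^2\,\pi_t^B(|\theta_i-\theta_i^*|)^2\le C\{\mathrm{KL}(g_{\theta^*}\|g_t')+D_t\}.$$
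Sum over an interval $I$ without changes, with $\alpha|I|\le1$. Using $\log(1+1/k)\le1/k$, we get
$$\sum_{t\in I}\mathbb E\big\{\lambda_t^2\,\pi_t^B(|\theta_i-\theta_i^*|)^2\big\}\le C\Big(\sum_{t\in I}\mathbb ED_t+\frac1k\Big).\tag{A.10}$$

Taking $k=1$ and summing over the $2n$ half-spaces gives
$$\sum_{t\in I}\mathbb E\rho_t^2\le C\Big(\sum_{t\in I}\mathbb ED_t+1\Big).\tag{A.11}$$
Taking $k=\varepsilon^2$ and the $2n$ sets $\{\pm(\theta_i-\theta_i^*)>d_0/\sqrt n\}$ gives
$$\sum_{t\in I}\mathbb P\{\pi_t(|\theta-\theta^*|>d_0)>2n\varepsilon^2\}\le C\Big(\sum_{t\in I}\mathbb ED_t+\varepsilon^{-2}\Big).\tag{A.12}$$

Choose $\varepsilon$ as in Lemma 5 with $K=2n$. We may assume that $L\varepsilon^2$ exceeds a large constant, since otherwise (i) follows from $\hat R_T\ge0$.

Use the same blocks as before. Retain the current parameter if doing so costs at least $L\varepsilon^2$ in the first half of the block. Otherwise, for small $c_2$, (A.12) supplies a time $\tau$ in that half at which (A.8) holds. Lemma 5 and (A.11) then give cost at least $cL\varepsilon^2-1$ in the rest of the block. Summing over blocks proves (i).

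(ii) Apply Theorem 1 to balls about the true parameters, of radius $(\log L/L)^{1/2}$ for the first claim and $L^{-1/2}$ for the second.

(iii) Apply Theorem 1 to the sets $\{\Delta\le C_2\alpha\}$, with $C_2$ large. Its hypothesis holds because $N\alpha^{1+n/2}\ge2^{-1-n/2}$. If $C_2\alpha>1$, use $\hat R_T\le bT$ instead. ∎

### Proofs for Section V

Here $\mathbb E'_t$ conditions on the particles before time $t$.

**Proof of Theorem 4.** (i) Adding a function of $y$ to the score changes neither the algorithm nor the claim, so assume $0\le s\le1$. Put
$$\bar U_t=\mathbb E_t'U_t,\qquad\beta_t=\alpha\,\nu(e^{-\eta s(\cdot,y_t)})/\bar U_t .$$
Then $\alpha/e\le\beta_t\le e\alpha$, and Step 3 gives
$$Z_t=\{(1-\beta_t)Z_{t-1}+\beta_t\}\,\bar U_t/U_t.\tag{A.13}$$
Since $U_t$ is an average of $N$ conditionally independent variables in $[e^{-\eta},1]$,
$$\mathbb E_t'\frac{\bar U_t}{U_t}=1+\mathbb E'_t\frac{(U_t-\bar U_t)^2}{U_t\bar U_t}\le1+\frac{2\eta^2}N\le1+\frac\alpha6 .$$
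Thus $\mathbb EZ_t\le\{1-\alpha/(2e)\}\mathbb EZ_{t-1}+3\alpha$. By induction, $\mathbb EZ_t\le6e<e^3$.

For an interval $I$ ending at $t$, iterating Step 3 gives
$$Z_t\ge\alpha(1-\alpha)^{|I|}\,\nu\Big(e^{-\eta\sum_{r\in I}s(\cdot,y_r)}\Big)\exp\Big(\eta\sum_{r\in I}\hat s_r\Big).$$
Take logarithms and expectations, and sum over the $M$ intervals.

(ii) Put $\zeta=T\eta^2/N$. Then $\zeta\ge\alpha T/c_*\ge1/c_*$, which is as large as we wish. The sequence has two stages.

*Inflating $Z_t$.* Let the first $T_0=2\lfloor T/4\rfloor$ observations alternate between $0$ and $1$. Let $v_t$ be the log-odds under $Q_{t-1}$ of the value that is wrong at time $t$. Mixing with $\nu$ moves log-odds toward zero. By induction,
$$v_t\in[0,\eta],\qquad v_t+v_{t+1}\ge\eta .$$
Both values therefore have sampling probability at least $1/(1+e)$.

The function $F(v)=(1+e^{v-\eta})/(1+e^v)$ is decreasing and satisfies $F(v)F(\eta-v)=e^{-\eta}$. Also $\bar U_t\le(1+2\alpha)F(v_t)$. Pairing consecutive times and using Jensen's inequality gives
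$$\mathbb E\sum_{t\le T_0}\hat s_t\ge T_0/2-2M/\eta.\tag{A.14}$$
A constant comparator scores $T_0/2$ in this stage.

Let $\xi_t=\log(\bar U_t/U_t)$. At all times, $\mathbb E_t'\xi_t\ge0$ and $\mathbb E_t'\xi_t^2\le C\eta^2/N$. For $t\le T_0$, the conditional variance of $U_t$ is at least $c\eta^2/N$, so strong concavity of the logarithm gives $\mathbb E'_t\xi_t\ge c\eta^2/N$.

The condition $\eta L\ge C$ makes $\alpha$ small, so (A.13) gives $\log Z_t\ge\log Z_{t-1}-4\alpha+\xi_t$. The martingale part of $\sum_t\xi_t$ has variance at most $C\zeta$, and $4\alpha T\le4c_*\zeta$. For small $c_*$, Kolmogorov's maximal inequality shows that, with probability at least $1/2$,
$$\log Z_t\ge c_3\zeta\quad\text{for all }T_0\le t\le T,\tag{A.15}$$
where $c_3>0$ is absolute.

*Exploiting the inflation.* Set
$$J=\lfloor(M-1)/2\rfloor,\qquad H=\big\lfloor\min\{L/2,\ c_3\zeta/(2\eta)\}\big\rfloor .$$
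Continue with $J$ repetitions of $H$ zeros followed by $H$ ones, and fill any remaining times with ones. Let the comparator follow the data in this stage. It has at most $M$ segments in all, and incurs no further score.

Let $x_t=\log\{Q_t(0)/Q_t(1)\}$, so that $|x_{T_0}|\le1$. Without further mixing, $x_t$ would stay in $[-1,\eta H+1]$ during the repetitions. One mixing step changes it by at most $2\alpha e^{|x_t|}/Z_t$. As long as (A.15) holds, induction bounds the total effect of mixing by
$$2\alpha Te^{\eta H+2-c_3\zeta}\le2c_*\zeta e^{2-c_3\zeta/2}\le1$$
for small $c_*$. Thus $\mathbb P(x_{t-1}\ge-2)\ge1/2$ at each time in the $J$ runs of ones.

On that event, each particle equals $0$ with probability at least $1/(1+e^2)$. At these times $\hat s_t\ge\pi_t(\{0\})/2$, so $\mathbb E\hat s_t\ge c$. At all other times, $\hat s_t\ge0$.

Combining this with (A.14), the regret is at least $cJH-2M/\eta$. Since $\eta L$ and $\zeta$ are large, this is at least
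$$cM\min\{L,\zeta/\eta\}=c\min\{T,\eta MT/N\}.\qquad∎$$
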